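\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\IB}{\mathrm{IB}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{assumption*}{Assumption}

\title{PAC--Bayes Limits of Quotient Parameter Spaces:\\
A Sharp Degree Barrier and Implicit-Bias Priors that Cross It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifying parameters that define the same predictor can only tighten a PAC--Bayes certificate. We determine how far this can go. Consider any architecture whose predictor is a polynomial of degree $L$ in its parameters, with any width, any symmetries and any Gaussian prior. In $s$-sparse regression in dimension $d$, certifying a fixed improvement over the zero predictor requires a sample of order $sL\bigl((d/s)^{1/L}-1\bigr)$, whatever the quotient posterior. Hadamard products attain this order. Thus quadratic architectures need $\sqrt{sd}$ samples, and the optimal order $s\log(d/s)$ requires degree of order $\log(d/s)$.

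Geometry-induced implicit-bias priors can cross this barrier. The Hadamard prior of Aladrah and Anselmi needs order $d$ samples. The same regularized construction, applied to a quadratic architecture with a non-abelian symmetry, needs only $s\log(d/s)$, for all $s$ at once. It also adapts to the rank of Query--Key products.

With a suitable Gaussian reference, quadratic implicit-bias priors match, to within one bit, every Gaussian-smoothed prior generated by a Boolean circuit. The number of parameters is linear in the circuit size and the dimension.
\end{abstract}

\section{Introduction}

An overparameterized model represents each predictor in many ways, and it represents some predictors in more ways than others. This uneven redundancy is often proposed as a reason why such models generalize. To state the proposal, let $b\in\R^p$ be a parameter, let $f_b$ be its predictor, and let $\phi(b)\in\R^d$ list the coefficients of $f_b$ in a fixed dictionary. A Gaussian distribution $P^b$ on parameters induces a distribution $P^u=\phi_\#P^b$ on predictors. If the architecture gives simple predictors a large share of parameter space, then $P^u$ should be a good prior for learning them. Our aim is to find out how good it can be.

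PAC--Bayesian theory makes the question quantitative. It bounds the risk of a randomized predictor by its empirical risk and its KL divergence from a sample-independent prior~\cite{mca}. Aladrah and Anselmi~\cite{aa} propose two ways to reduce this divergence. The first evaluates it on the quotient by the parameter symmetries. The second reweights the prior by a geometric factor attached to the symmetry, which gives an \emph{implicit-bias prior}. They show that the first operation never hurts and that the second helps for some posteriors. They leave open the inverse problem of choosing an architecture whose prior suits a given class of solutions.

Their main example is sparse regression with the Hadamard parametrization $w=a\odot c$. An $s$-sparse predictor can be learned from about $s\log(d/s)$ samples, while a Gaussian prior on $w$ needs about $d$. A designer who wants to close this gap has many options. Layers can be added or widened, weights can be shared, and the mean and covariance of the prior can be tuned. Which of these choices matter, once all redundancy has been removed from the KL term?

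Our first contribution answers this question for all polynomial architectures. These include deep linear and linear convolutional networks, tensor networks, linear attention and networks with polynomial activations. Put
\begin{equation}
\Lambda_L(x):=L\bigl(x^{1/L}-1\bigr),
\end{equation}
which decreases from $x-1$ to $\log x$ as $L$ grows. Among architectures of degree $L$ with Gaussian priors, the best possible sample size for a nontrivial certificate is $s\Lambda_L(d/s)$, up to constants independent of $s$, $d$ and $L$. No choice of width, symmetry or covariance improves this order.

Our second contribution shows that the geometric reweighting is a stronger operation than quotienting. Replace each product $a_ic_i$ by an inner product of two vectors in $\R^8$. The architecture remains quadratic, so every Gaussian prior on its parameters needs order $\sqrt{sd}$ samples. Its regularized implicit-bias prior needs only $s\log(d/s)$. For fixed sparsity, the gap is exponential. We then solve the inverse problem, with quadratic architectures, for every smoothed prior that a small circuit can sample.

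The two results separate the roles of degree and symmetry. For quotient priors, degree sets the limit and symmetry cannot move it. For implicit-bias priors, degree two suffices when the symmetry is rich enough.

\subsection{Related Work}

Certificates modulo parameter symmetries are developed in~\cite{aa} and, for ReLU rescalings, by Rouchouse et al.~\cite{rouchouse}. Both works compare the reduced divergence with the original one by data processing. This gives no lower bound on what remains, and the reduced divergence is rarely computable. Orbit volumes are studied for particular models in~\cite{aladrah,menon,portilheiro}. The revised version of~\cite{aladrah} designs coordinatewise biases, including one toward binary weights, and asks about symmetries with several charges.

The view that parameter volume explains generalization is advanced in~\cite{valle}. Alexander et al.~\cite{alexander} show that, in matrix factorization, it fails at large width and improves with depth. Our bound covers every polynomial architecture and gives the sharp dependence on degree. For $L=1$ it is a bound of the kind known for kernels and Gaussian process priors~\cite{kamath,agapiou,giordano}. In contrast, gradient descent on a quadratic parametrization recovers sparse vectors from a sample that is logarithmic in $d$~\cite{vkr}.

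The proof restricts the architecture to a random subspace, as in intrinsic-dimension methods~\cite{li,lotfi} and in input reduction for polynomial sources over finite fields~\cite{cgg}. Hypercontractive estimates of the type used by Klartag and Regev~\cite{kr} reach a set of measure $e^{-K}$ with dimension of order $K^2$. The sharp exponent needs order $K$. We prove this in the appendix as a tool, and claim no priority for it. That argument uses the hitting-distribution method of~\cite{bpp} and a stepwise conditioning similar to diffusion coding~\cite{theis}. The subsequent dimension count is a robust form of the linear-algebra bound for set membership~\cite{rsv}, where the expression $Ls(d/s)^{1/L}$ also occurs~\cite{bmrv}.

Heavy-tailed priors and the translated posteriors used to analyze them are due to Dalalyan and Tsybakov~\cite{dt}, with a low-rank version in~\cite{dalalyan}. Theorem~\ref{thm:oracle} follows their method. Its new content is that priors of this strength arise from the symmetry of a quadratic model.

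\section{PAC--Bayesian lower bound on quotient parameter space}

We identify a predictor with its coefficient vector $w\in\R^d$. This merges all parameters that define the same function. By data processing, a lower bound on the KL divergence here also holds on the quotient by any symmetry group, and on the parameter space itself.

Let $X\sim\mathcal N(0,I_d)$ and $Y=\langle v,X\rangle+\xi$. The teacher $v$ is a unit vector with at most $s$ nonzero entries, and $\xi$ is independent centered Gaussian noise of fixed variance. As in~\cite{aa}, the loss is $\min\{(\widehat y-y)^2/4,1\}$. The population risk has the form $R(w)=\varrho(\|w-v\|)$, with $\varrho$ continuous and strictly increasing. For a sample $S$ of size $n$, a prior $P$ and a posterior $Q$, the certificate is
\begin{equation}\label{eq:cert}
\E_Q\widehat R_S+\sqrt{\frac{\KL(Q\|P)+\log(1/\delta)+\log n+2}{2n-1}} .
\end{equation}
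With probability at least $1-\delta$, it bounds $\E_QR$ for all $Q$ simultaneously~\cite{mca}. We take $\delta=0.05$.

Fix a level $\beta$ strictly between the risk $\varrho(0)$ of the teacher and the risk $\varrho(1)$ of the zero predictor. The \emph{certification sample size} $n_s(P)$ is the least $n$ such that, for every $s$-sparse teacher, with probability at least $1/2$ some posterior has certificate at most $\beta$. It is governed by
\begin{equation}
\mathcal K_{s,r}(P):=\sup_v\,\log\frac1{P(\|w-v\|<r)},
\end{equation}
where the supremum is over $s$-sparse unit vectors.

\begin{proposition}\label{prop:mass}
There are $0<r_0<r_1<1$ and $c,C>0$, depending only on $\beta$ and the noise level, such that every prior satisfies
\[
c\,\mathcal K_{s,r_1}(P)\le n_s(P)\le C\bigl(1+\mathcal K_{s,r_0}(P)\bigr).
\]
\end{proposition}

We now specify the designs to be compared.

\begin{assumption*}[Polynomial architecture]
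The map $\phi:\R^p\to\R^d$ is a polynomial of degree at most $L$, and $P^b$ is a Gaussian measure on $\R^p$. We call $P^u=\phi_\#P^b$ a \emph{degree-$L$ quotient prior}. The number $p$, the coefficients of $\phi$, and the mean and covariance of $P^b$ are arbitrary. They may depend on $d$, $s$ and $n$.
\end{assumption*}

Counting parameters gives nothing, because $p$ is unrestricted. Moment bounds for polynomials do not apply directly either, because $\phi$ may be enormous outside a thin set. The next proposition removes both difficulties.

\begin{proposition}\label{prop:reduce}
There is a universal constant $C_0$ with the following property. Let $P^u$ be a degree-$L$ quotient prior, let $K\ge1$, and consider finitely many open sets of $P^u$-measure at least $e^{-K}$. Then some polynomial map $\psi:\R^m\to\R^d$ of degree at most $L$, with $m\le C_0K$, has an image that meets at least half of these sets.
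\end{proposition}

A polynomial map with few variables cannot point toward many sparse directions. For a support $I$ of size $s$ and a correlation level $\rho\in(0,1)$, define
\[
v_I:=s^{-1/2}\mathbf 1_I,\qquad
\mathcal C_I:=\{w:\langle w,v_I\rangle>\rho\|w\|\}.
\]

\begin{theorem}[Degree barrier]\label{thm:barrier}
There are $c,C>0$, depending only on $\rho$, such that for all $s,L\ge1$ and $d\ge Cs$, every degree-$L$ quotient prior satisfies
\begin{equation}\label{eq:barrier}
P^u(\mathcal C_I)\le\exp\bigl(-c\,s\Lambda_L(d/s)\bigr)
\end{equation}
for all but a fraction $e^{-s}$ of the supports $I$. For an arbitrary prior, the same holds with $\log(d/s)$ in place of $\Lambda_L(d/s)$.
\end{theorem}

The simplest architecture of each degree attains this bound.

\begin{theorem}[Optimal quotient design]\label{thm:sharp}
Let $0<r<1$ and $\tau=r/(2\sqrt d)$. Give the depth-$L$ Hadamard model $w=b_1\odot\cdots\odot b_L$ the prior $\mathcal N(0,\tau^{2/L}I)$. Then, for every $s\le d$,
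\begin{equation}\label{eq:had}
\mathcal K_{s,r}(P^u)\le\log2+8Ls\Bigl(\frac{4d}{r^2s}\Bigr)^{1/L}.
\end{equation}
Consequently, for $d\ge Cs$,
\begin{equation}\label{eq:law}
c\,s\Lambda_L(d/s)\le\inf_{P^u}n_s(P^u)\le C\,s\Lambda_L(d/s).
\end{equation}
The infimum is over all degree-$L$ quotient priors, and $c,C$ depend only on $\beta$ and the noise level.
\end{theorem}

Since Eq.~\eqref{eq:barrier} concerns prior mass, it limits learning as well as certification. The Gibbs posterior proportional to $e^{-\lambda\widehat R_S}P^u$ has density at most $e^\lambda$. It therefore gives $\mathcal C_I$ mass at most $\exp(\lambda-cs\Lambda_L(d/s))$. At the Bayesian scaling $\lambda=O(n)$, it fails to correlate with the teacher until $n$ reaches the barrier. The same is true of the exact Bayesian posterior for sparse halfspaces with a fixed positive rate of label noise.

The theorem also applies to predictors that are nonlinear in the input. One may take $\phi(b)$ to be the coefficients of $f_b$ along any $d$ orthonormal functions, since discarding the rest of $f_b$ only increases a positive correlation. For parities of order $k$ on $N$ bits, the barrier is $\Lambda_L\bigl(\binom Nk\bigr)$. Finally, the sets $\mathcal C_I$ are cones, so an arbitrary random positive rescaling of the predictor does not help.

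\section{Implicit-bias priors}

Let $\chi=(\chi_1,\dots,\chi_g)$ be the charges of the symmetry, whose zero set consists of the balanced parameters. Let $G_\chi$ be the Gram matrix of their gradients at a balanced representative. Following the regularized construction in the experiments of~\cite{aa}, define
\begin{equation}\label{eq:ib}
F_\varepsilon:=\tfrac12\log\det(I+G_\chi/\varepsilon),\qquad
P_{\IB}:=Z^{-1}e^{-F_\varepsilon}P_0,
\end{equation}
where $P_0$ is a sample-independent Gaussian reference.

A few charges cannot cross the barrier at moderate $\varepsilon$. Since $F_\varepsilon\ge0$, Jensen's inequality gives
\[
P_{\IB}\le e^{\E_{P_0}F_\varepsilon}P_0\le
\Bigl(1+\frac{\E_{P_0}\tr G_\chi}{g\varepsilon}\Bigr)^{g/2}P_0 .
\]
Each charge is thus worth at most a logarithm. We therefore look for quadratic architectures with many charges.

Let the predictor consist of $B$ blocks $W_1,\dots,W_B\in\R^{q\times q}$. Parametrize each block as $W=UV^{\mathsf T}$ with $U,V\in\R^{q\times h}$ and $h\ge q$. The group $\mathrm{GL}_h$ acts by $(U,V)\mapsto(UA,VA^{-\mathsf T})$. Its charges are
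\[
\chi_\zeta=\tfrac12\langle\zeta,U^{\mathsf T}U-V^{\mathsf T}V\rangle,
\]
with $\zeta$ in an orthonormal basis of the symmetric $h\times h$ matrices. At a balanced point, the eigenvalues of $U^{\mathsf T}U=V^{\mathsf T}V$ are the singular values $\sigma_1\ge\dots\ge\sigma_q$ of $W$, followed by $\sigma_{q+1}=\dots=\sigma_h=0$. In an eigenbasis,
$\|\nabla\chi_\zeta\|^2=\|U\zeta\|^2+\|V\zeta\|^2=\sum_{i,j}(\sigma_i+\sigma_j)\zeta_{ij}^2$.
The block therefore contributes
\begin{equation}\label{eq:block}
F_\varepsilon(W)=\frac12\sum_{1\le i\le j\le h}\log\Bigl(1+\frac{\sigma_i+\sigma_j}{\varepsilon}\Bigr).
\end{equation}
Widening adds no predictors, but it adds charges, and each nonzero singular value pays for about $h$ of them. For $h>q$ the action is not free, so $\varepsilon>0$ is an essential part of the design.

\begin{theorem}[Adaptation at degree two]\label{thm:oracle}
Let $h\ge8q$, and let $P_0=\mathcal N(0,s_0^2I)$ on the predictor space. Let $v$ be any predictor whose blocks have total rank $k\ge1$. The translate $Q_v$ of $P_{\IB}$ by $v$ satisfies
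\begin{align}
\E_{Q_v}\|w-v\|^2&\le49\,Bq\,\varepsilon^2,\label{eq:var}\\
\KL(Q_v\|P_{\IB})&\le\frac{\|v\|^2}{2s_0^2}
+\frac{hk}{2}\log\Bigl(1+\frac{2\|v\|/\varepsilon+14\sqrt{Bq}}{\sqrt k}\Bigr).\label{eq:kl}
\end{align}
\end{theorem}

This theorem uses an isotropic reference. If any Gaussian reference is allowed, as it is in Theorem~\ref{thm:barrier}, the construction becomes universal. Consider a circuit of NAND gates with $N$ wires, counting the inputs and one output wire per gate. Let $x\in\{0,1\}^N$ be the wire values on a uniformly random input. A \emph{circuit prior of size $N$} is the law of $Ax+y$, where $A$ is a linear map into $\R^d$ and $y\sim\mathcal N(0,\tau^2I_d)$ is independent of $x$, with $\tau>0$. For example, $A$ may read binary expansions of the coefficients from the output wires.

\begin{theorem}[Inverse design]\label{thm:universal}
For every circuit prior $\pi$ of size $N$, there are a quadratic architecture with $32N+d$ parameters, a possibly degenerate Gaussian reference, and $\varepsilon>0$ such that the predictor law under $P_{\IB}$ is at least $\pi/2$. Hence, on the predictor space, every posterior satisfies
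\[
\KL(Q\|P_{\IB})\le\KL(Q\|\pi)+\log2 .
\]
\end{theorem}

\subsection{Case study: Hadamard parametrization}

Take $q=1$ and $B=d$, so that $w_i=\langle a_i,c_i\rangle$ with $a_i,c_i\in\R^h$. By Eq.~\eqref{eq:block},
\begin{equation}\label{eq:scalar}
P_{\IB}(dw)\propto\prod_{i=1}^d(\varepsilon+2|w_i|)^{-1/2}(\varepsilon+|w_i|)^{-(h-1)/2}\,P_0(dw).
\end{equation}
The case $h=1$ is the prior of~\cite{aa}. Their experiment in dimension $64$ reduces the KL term by about $41\%$. The order of the certification sample size, however, does not improve.

\begin{proposition}\label{prop:narrow}
Let $h=1$ and $P_0=\mathcal N(0,s_0^2I_d)$ in Eq.~\eqref{eq:scalar}. For all $s_0>0$, $\varepsilon\ge0$, $\rho\in(0,1)$ and unit vectors $v$,
\[
P_{\IB}\bigl(\langle w,v\rangle>\rho\|w\|\bigr)\le2e^{-c\rho^2d},
\]
where $c>0$ is universal.
\end{proposition}

Now take $h=8$, $s_0=1$ and $\varepsilon=r/(10\sqrt d)$. By Eq.~\eqref{eq:var}, $Q_v$ gives the ball of radius $r$ around $v$ mass at least $1/2$. Equation~\eqref{eq:kl} and data processing, in the form of Eq.~\eqref{eq:dpi} below, give
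\[
\mathcal K_{s,r}(P_{\IB})\le3+8s\log\Bigl(1+\frac{34}{r}\sqrt{d/s}\Bigr)
\qquad\text{for every }s\le d.
\]
With $r=r_0$, this one prior has the optimal order at every sparsity level in the range of Theorem~\ref{thm:barrier}. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Certification sample size for $s$-sparse regression, with $d\ge Cs$.}
\label{tab}
\begin{tabular}{lcl}
\toprule
Prior & Degree & Order of $n_s$\\
\midrule
Best Gaussian prior on $w$ & $1$ & $d$\\
Implicit-bias prior, width $1$ & $2$ & at least $d$\\
Best quotient prior & $2$ & $\sqrt{sd}$\\
Best quotient prior & $L$ & $sL\bigl((d/s)^{1/L}-1\bigr)$\\
Implicit-bias prior, width $8$ & $2$ & $s\log(d/s)$\\
Best of all priors & -- & $s\log(d/s)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Case study: Query--Key products}

Let the blocks be the logit matrices $W_QW_K^{\mathsf T}$ of $B$ heads with embedding dimension $q$. At width $h=8q$, Theorem~\ref{thm:oracle} approximates any unit target of total rank $k$ to fixed accuracy, with divergence $O\bigl(kq\log(eBq/k)\bigr)$. This is the parameter count of the smallest representation, up to a logarithm.

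The $Bq^2$ coordinate vectors are rank-one targets. By Theorem~\ref{thm:barrier}, any Gaussian prior on the Query and Key matrices, at any width, needs divergence of order $q\sqrt B$ for most of them. The implicit-bias prior needs $O(q\log(eBq))$.

\section{Conclusion}

For polynomial architectures with Gaussian priors, the best quotient certificate for sparse regression is determined by the degree. At bounded degree, the required sample grows as a power of the dimension, even when every redundancy is removed and the posterior is chosen optimally. Gaussian parameter volume therefore cannot account for the logarithmic sample sizes that gradient descent achieves on quadratic models.

The geometric factor changes this conclusion. A quadratic model with enough charges has an optimal sparse prior, and quadratic models can reproduce every circuit prior. These are statements about the regularized prior in Eq.~\eqref{eq:ib}. We do not claim that SGD samples from the corresponding posteriors.

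The constants in the lower bound are very large and have not been optimized. The polynomial assumption cannot be dropped, since thresholding Gaussian coordinates produces sparse vectors directly. It remains open whether a barrier of this kind holds for polynomial images of all log-concave priors.

\begin{thebibliography}{99}\small
\bibitem{mca} D. McAllester. PAC-Bayesian stochastic model selection. \emph{Machine Learning} 51, 2003.
\bibitem{aa} N. Aladrah and F. Anselmi. PAC--Bayes bounds on quotient parameter spaces: geometry-induced implicit-bias priors. arXiv:2607.18422, 2026.
\bibitem{rouchouse} D. Rouchouse, A. Gonon, R. Gribonval and B. Guedj. Non-vacuous generalization bounds: can rescaling invariances help? arXiv:2509.26149, 2025.
\bibitem{aladrah} N. Aladrah, E. Ballarin, M. Biagetti, A. Ansuini, A. d'Onofrio and F. Anselmi. Understanding and inverse design of implicit bias in stochastic learning: a geometric perspective. arXiv:2601.06597, 2026.
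\bibitem{menon} G. Menon and T. Yu. An entropy formula for the deep linear network. Preprint, 2025.
\bibitem{portilheiro} V. Portilheiro, S. Liebana, A. Saxe and P. Orbanz. Renormalized entropy from symmetries: simplicity bias and neural heat death. arXiv:2611.27889, 2026.
\bibitem{valle} G. Valle-P\'erez, C. Camargo and A. Louis. Deep learning generalizes because the parameter-function map is biased towards simple functions. \emph{ICLR}, 2019.
\bibitem{alexander} Y. Alexander, Y. Slutzky, Y. Ran-Milo and N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. Preprint, 2025.
\bibitem{kamath} P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
\bibitem{agapiou} S. Agapiou and S. Wang. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30, 2024.
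\bibitem{giordano} M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. \emph{NeurIPS}, 2022.
\bibitem{vkr} T. Va\v{s}kevi\v{c}ius, V. Kanade and P. Rebeschini. Implicit regularization for optimal sparse recovery. \emph{NeurIPS}, 2019.
\bibitem{li} C. Li, H. Farkhoor, R. Liu and J. Yosinski. Measuring the intrinsic dimension of objective landscapes. \emph{ICLR}, 2018.
\bibitem{lotfi} S. Lotfi, M. Finzi, S. Kapoor, A. Potapczynski, M. Goldblum and A. G. Wilson. PAC-Bayes compression bounds so tight that they can explain generalization. \emph{NeurIPS}, 2022.
\bibitem{cgg} E. Chattopadhyay, J. Goodman and M. Gurumukhani. Extractors for polynomial sources over $\mathbb F_2$. \emph{ITCS}, 2024.
\bibitem{kr} B. Klartag and O. Regev. Quantum one-way communication is exponentially stronger than classical communication. arXiv:1009.3640, 2010.
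\bibitem{bpp} I. Benjamini, R. Pemantle and Y. Peres. Martin capacity for Markov chains. \emph{Annals of Probability} 23, 1995.
\bibitem{theis} L. Theis, T. Salimans, M. Hoffman and F. Mentzer. Lossy compression with Gaussian diffusion. Preprint, 2022.
\bibitem{rsv} J. Radhakrishnan, P. Sen and S. Venkatesh. The quantum complexity of set membership. \emph{Algorithmica} 34, 2002.
\bibitem{bmrv} H. Buhrman, P. B. Miltersen, J. Radhakrishnan and S. Venkatesh. Are bitvectors optimal? \emph{SIAM Journal on Computing} 31, 2002.
\bibitem{dt} A. Dalalyan and A. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning} 72, 2008.
\bibitem{dalalyan} A. Dalalyan. Exponential weights in multivariate regression and a low-rankness favoring prior. \emph{Annales de l'IHP, Probabilit\'es et Statistiques} 56, 2020.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}, Chapter 11. Cambridge University Press, 2014.
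\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

The proofs follow the order of the statements. We write $\gamma$ for standard Gaussian measure and use two classical facts~\cite{odonnell}. Let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $tI$.
\begin{itemize}
\item If $f^{(k)}$ is the degree-$k$ Hermite component of $f\in L^2(\gamma)$, then $\E f(Y)\tilde f(Y')=\sum_kt^k\langle f^{(k)},\tilde f^{(k)}\rangle$.
\item If $t\ge0$, hypercontractivity gives $\Pp(Y,Y'\in A)\le\gamma(A)^{2/(1+t)}$.
\end{itemize}
We also use data processing for a single event:
\begin{equation}\label{eq:dpi}
\KL(Q\|P)\ge Q(A)\log\frac1{P(A)}-\log2 .
\end{equation}

\subsection{Proposition~\ref{prop:mass}}

Choose $0<r_0<r_1<1$ with $\varrho(r_0)<\beta<\varrho(r_1)$. Let $n=n_s(P)$ be finite, and fix a teacher $v$. With positive probability, the PAC--Bayes inequality holds and some $Q$ has certificate at most $\beta$. For this $Q$ we have $\E_QR\le\beta$ and $\KL(Q\|P)+2\le2n$. By Markov's inequality,
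\[
Q(\|w-v\|<r_1)\ge\kappa:=1-\beta/\varrho(r_1)>0.
\]
Equation~\eqref{eq:dpi}, followed by a supremum over $v$, gives $\kappa\,\mathcal K_{s,r_1}(P)\le2n$.

Conversely, let $Q$ be $P$ conditioned on $\|w-v\|<r_0$. Its divergence is at most $\mathcal K_{s,r_0}(P)$, and its risk is at most $\varrho(r_0)$. It does not depend on the sample, so by Hoeffding's inequality its empirical risk is at most $\varrho(r_0)+n^{-1/2}$ with probability at least $1/2$. The certificate~\eqref{eq:cert} is then at most $\beta$ once $n\ge C(1+\mathcal K_{s,r_0}(P))$. \qed

\subsection{Proposition~\ref{prop:reduce}}

Let $(Y_t)$ be standard Brownian motion in $\R^p$, started at zero. We first show that three Gaussian vectors can imitate it over a bounded range of time scales.

\begin{lemma}\label{lem:three}
Let $T\subset[1/3,1)\times\R^p$ be relatively open, and let $\eta=\Pp(\exists t:(t,Y_t)\in T)$. If $\Gamma$ is a standard Gaussian $p\times3$ matrix, then
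\[
\Pp\bigl(\exists\theta\in\R^3:(\|\theta\|^2,\Gamma\theta)\in T\bigr)\ge\eta/2 .
\]
\end{lemma}

\begin{proof}
By openness and path continuity, it suffices to treat the case where $\eta>0$ is the probability of a hit at one of finitely many times $t_1<\dots<t_J$. Let $\xi_j=Y_{t_j}/\sqrt{t_j}$, and let $\iota$ be the first index at which a hit occurs. Define $f_j(y)=\Pp(\iota=j\mid\xi_j=y)$, choosing a version that vanishes unless $(t_j,\sqrt{t_j}\,y)\in T$. Put $f=\sum_jf_j$, so that $\int f\,d\gamma=\eta$.

For $i\le j$, the Markov property gives $\E f_i(\xi_i)f_j(\xi_j)=\E\mathbf 1_{\{\iota=i\}}f_j(\xi_j)$. The events $\{\iota=i\}$ are disjoint, so $\E(\sum_jf_j(\xi_j))^2\le2\eta$. With $u_j=-\frac12\log t_j\in[0,2]$, this reads
\begin{equation}\label{eq:energy}
\sum_{k\ge0}\sum_{i,j}e^{-k|u_i-u_j|}\langle f_i^{(k)},f_j^{(k)}\rangle\le2\eta .
\end{equation}
The measure $\nu=\frac12(\delta_0+\delta_2+k\,du)$ on $[0,2]$ has mass $k+1$, and $\int e^{-k|u-u'|}\nu(du')=1$ for every $u\in[0,2]$. Cauchy--Schwarz for the positive semidefinite kernel $e^{-k|u-u'|}$ gives
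\[
\Bigl(\sum_ja_j\Bigr)^2\le(k+1)\sum_{i,j}e^{-k|u_i-u_j|}a_ia_j
\]
for all real $a_j$. Applying this to each Hermite coefficient in Eq.~\eqref{eq:energy} yields $\sum_k\|f^{(k)}\|^2/(k+1)\le2\eta$.

Let $\bar f$ be the average of $f(\Gamma\theta)$ over the unit sphere of $\R^3$. The inner product of two independent uniform points of this sphere is uniform on $[-1,1]$. Hence
\[
\E\bar f=\eta,\qquad \E\bar f^{\,2}=\sum_{k\text{ even}}\frac{\|f^{(k)}\|^2}{k+1}\le2\eta,
\]
and so $\Pp(\bar f>0)\ge\eta/2$. On this event, $f_j(\Gamma\theta)>0$ for some $j$ and some unit $\theta$. The vector $\sqrt{t_j}\,\theta$ has the required property.
\end{proof}

Let $g_1,g_2,\dots$ be independent with law $\gamma$. For an open set $A\subset\R^p$, let $N(A)$ be the least $m$ such that $\sum_{j\le m}\theta_jg_j\in A$ for some unit vector $\theta\in\R^m$. Let $m(K)$ be the supremum of $\E N(A)$ over open sets with $\gamma(A)\ge e^{-K}$.

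\begin{lemma}\label{lem:span}
There is a universal $C_1$ such that $m(K)\le C_1(K-\sqrt K)$ for all $K\ge4$.
\end{lemma}

\begin{proof}
Put $\omega(K)=K-\sqrt K$, $k_0=10^4$ and $C_1=e^{2k_0}$. Testing the vectors one at a time gives $m(K)\le e^K$, which proves the claim for $4\le K\le2k_0$. Let $K>2k_0$, and assume the claim on $[4,K-1]$. It is enough to consider $A$ with measure $a_0\in[e^{-K},e^{-K+1})$. For $t<1$, define the continuous function
\[
a(t,x):=\gamma\{y:x+\sqrt{1-t}\,y\in A\}.
\]

We use the following concatenation rule. Suppose that, at a stopping time $N'$, we have found $\theta\in\R^{N'}$ such that $t=\|\theta\|^2<1$ and $x=\sum_j\theta_jg_j$ satisfy $a(t,x)>e^ka_0$. The set defining $a(t,x)$ is open, and the remaining Gaussian vectors are independent of it. If a unit vector $\theta'$ hits that set, then the unit vector $(\theta,\sqrt{1-t}\,\theta')$ hits $A$. Therefore
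\begin{equation}\label{eq:concat}
\E N(A)\le\E N'+m(K-k).
\end{equation}
The conditions on $\theta$ below are relatively open, so it can be selected measurably from a countable dense set.

The process $M_t=a(t,Y_t)/a_0$ is a bounded continuous martingale with $M_0=1$ and terminal value $M_1=\mathbf 1_A(Y_1)/a_0$. Write $M=M_{1/3}$. Hypercontractivity gives $\E M^2\le a_0^{-1/2}\le e^{K/2}$.

\emph{Case 1: $\E[M;M\le e^{k_0}]\ge1/2$.} On the event $M\le e^{k_0}$, stop the martingale when it first reaches $e^{k_0+1}$ after time $1/3$. Since $1/a_0>e^{k_0+1}$, it either reaches this level before time $1$ or ends at zero. By optional stopping, it reaches the level with probability at least $\frac12e^{-k_0-1}$. Apply Lemma~\ref{lem:three} to $T=\{(t,x):a(t,x)>ea_0\}$ and to successive triples of vectors. A triple succeeds after at most $12e^{k_0+1}$ vectors on average. By Eq.~\eqref{eq:concat},
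\[
\E N(A)\le12e^{k_0+1}+C_1\omega(K-1)\le C_1\omega(K),
\]
because $\omega(K)-\omega(K-1)\ge1/2$.

\emph{Case 2: $\E[M;M>e^{k_0}]>1/2$.} The second-moment bound gives $\E[M;M>4e^{K/2}]\le1/4$. Also $\sum_{k\ge k_0}k^{-2}<1/4$. Hence some integer $k$ with $k_0\le k\le2K/3$ satisfies
\[
\E[M;e^k<M\le e^{k+1}]\ge k^{-2}.
\]
The open set $\{y:a(1/3,y/\sqrt3)>e^ka_0\}$ therefore has measure at least $e^{-k-3\log k}$. Hit this set first, and divide the coefficients by $\sqrt3$. Both $k+3\log k$ and $K-k$ lie in $[4,K-1]$, so Eq.~\eqref{eq:concat} gives
\[
\E N(A)\le C_1\bigl(K+3\log k-\sqrt k-\sqrt{K-k}\bigr).
\]
In the stated range, $3\log k\le0.3\sqrt k$ and $\sqrt K-\sqrt{K-k}\le0.6\sqrt k$. The right side is thus at most $C_1\omega(K)$.
\end{proof}

To prove the proposition, compose $\phi$ with an affine map so that $P^b=\gamma$. This does not increase the degree. The preimages of the given sets are open and have measure at least $e^{-K}$, so $\E N\le4C_1K$ for each of them. Let $m=\lceil8C_1K\rceil$. By Markov's inequality, the span of $g_1,\dots,g_m$ meets each preimage with probability at least $1/2$. Some realization therefore meets at least half of them. For this realization, take $\psi(\theta)=\phi(\sum_j\theta_jg_j)$. \qed

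\subsection{Theorem~\ref{thm:barrier}}

Put
\[
x=d/s,\qquad \alpha=\rho^2/4,\qquad k=\lceil\alpha s\rceil,\qquad c_1=\tfrac12\alpha^2e^{-1-1/\alpha},
\]
and assume $x\ge c_1^{-2}$. Suppose that more than a fraction $e^{-s}$ of the supports satisfy $P^u(\mathcal C_I)\ge e^{-K}$. It suffices to bound $K$ from below.

For $w\ne0$, define the set of heavy coordinates $H(w)=\{i:w_i^2\ge\alpha\|w\|^2/s\}$. It has at most $s/\alpha$ elements. If $w\in\mathcal C_I$, then Cauchy--Schwarz gives $\rho<\sqrt{|I\cap H(w)|/s}+\sqrt\alpha$, and so
\begin{equation}\label{eq:heavy}
|I\cap H(w)|\ge k .
\end{equation}
A uniformly random support contains a given set of size $k$ with probability at most $x^{-k}$.

\emph{Arbitrary priors.} Average over $I$ and use Eq.~\eqref{eq:heavy}:
\[
e^{-s-K}\le\max_w\binom{|H(w)|}{k}x^{-k}\le\Bigl(\frac{e}{\alpha^2x}\Bigr)^k .
\]
Since $s\le k/\alpha$, we obtain
\begin{equation}\label{eq:packing}
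K\ge k\log(c_1x)\ge\max\Bigl\{1,\frac\alpha2\,s\log x\Bigr\}.
\end{equation}
This proves the last assertion of the theorem.

\emph{Degree-$L$ priors.} Proposition~\ref{prop:reduce} gives a map $\psi$ of degree at most $L$ in $m\le C_0K$ variables. Its image meets $\mathcal C_I$ for at least a fraction $e^{-s}/2$ of the supports. Let $\mathcal F$ be the family of $k$-sets contained in $H(w)$ for some nonzero $w$ in this image. By Eq.~\eqref{eq:heavy}, each of those supports contains a member of $\mathcal F$. Thus
\[
|\mathcal F|\ge\tfrac12e^{-s}x^k .
\]

Let $\mathcal V$ be the span of the tensors $\psi(\theta)^{\otimes k}$, and let $\Pi$ be the orthogonal projection onto it. The map $\theta\mapsto\psi(\theta)^{\otimes k}$ has degree at most $kL$, and $\mathcal V$ is spanned by its coefficients. Hence
\[
\dim\mathcal V\le\binom{m+kL}{kL}\le\Bigl(e\bigl(1+\tfrac m{kL}\bigr)\Bigr)^{kL}.
\]

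For a $k$-set $T$, let $e_T$ be the sum of $e_{i_1}\otimes\dots\otimes e_{i_k}$ over all orderings of $T$, divided by $\sqrt{k!}$. These tensors are orthonormal. If $T\subset H(w)$ with $w$ in the image of $\psi$, then
\[
\|\Pi e_T\|^2\ge\frac{\langle e_T,w^{\otimes k}\rangle^2}{\|w\|^{2k}}
=k!\prod_{i\in T}\frac{w_i^2}{\|w\|^2}
\ge\Bigl(\frac{k\alpha}{es}\Bigr)^k\ge\Bigl(\frac{\alpha^2}{e}\Bigr)^k .
\]
Summing over $\mathcal F$ gives $\dim\mathcal V=\tr\Pi\ge(c_1x)^k$. Comparing the two bounds,
\[
e\Bigl(1+\frac m{kL}\Bigr)\ge(c_1x)^{1/L}.
\]
If $(c_1x)^{1/L}\ge2e$, then
\[
C_0K\ge m\ge\frac{kL}{2e}(c_1x)^{1/L}\ge\frac{\alpha c_1}{2e}\,s\Lambda_L(x).
\]
Otherwise $L\ge\frac14\log x$, so $\Lambda_L(x)\le x^{1/L}\log x\le e^4\log x$, and Eq.~\eqref{eq:packing} gives the required bound. \qed

\subsection{Theorem~\ref{thm:sharp}}

Under the prior, the coordinates are independent copies of $\tau g_1\cdots g_L$, with $g_l$ standard normal. Fix a teacher $v$ and an index $i$ in its support. Put $\mu_i=\max\{1,|v_i|/\tau\}^{1/L}$. On $[-\mu_i-1,\mu_i+1]$, the normal density is at least $e^{-3\mu_i^2}$.

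The first $L-1$ factors all lie in $[\mu_i,\mu_i+1]$ with probability at least $e^{-3(L-1)\mu_i^2}$. Their product $z$ then lies in $[\mu_i^{L-1},(2\mu_i)^{L-1}]$. We have $|w_i-v_i|\le\tau$ if the last factor lies within $1/z\le1$ of $v_i/(\tau z)$, a point of modulus at most $\mu_i$. This has conditional probability at least $(2\mu_i)^{-L}e^{-3\mu_i^2}$. Since $2\mu_i\le e^{\mu_i^2}$,
\[
P^u(|w_i-v_i|\le\tau)\ge e^{-4L\mu_i^2}.
\]
With probability at least $1/2$, the coordinates outside the support have squared norm at most $2d\tau^2$. On the intersection of these independent events, $\|w-v\|^2\le3d\tau^2<r^2$. By concavity,
\[
\sum_i\mu_i^2\le s+s(s\tau^2)^{-1/L}\le2s\bigl(4d/(r^2s)\bigr)^{1/L}.
\]
This proves Eq.~\eqref{eq:had}.

Put $x=d/s$. If $L\le\log x$, then $Lx^{1/L}\le2\Lambda_L(x)$. If $L>\log x$, use depth $L'=\lfloor\log x\rfloor$ instead, for which $L'x^{1/L'}\le e^2\log x\le e^2\Lambda_L(x)$. Taking $r=r_0$ in Proposition~\ref{prop:mass} gives the upper bound in Eq.~\eqref{eq:law}.

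For the lower bound, $\|w-v_I\|<r_1$ implies
\[
2\langle w,v_I\rangle>\|w\|^2+1-r_1^2\ge2\|w\|\sqrt{1-r_1^2}.
\]
Apply Theorem~\ref{thm:barrier} with $\rho=\sqrt{1-r_1^2}$, and then Proposition~\ref{prop:mass}. \qed

\subsection{Theorem~\ref{thm:oracle}}

Under $P_{\IB}$, the blocks are independent and invariant under $W\mapsto-W$. Each has density proportional to $e^{-\Phi}$, where $\Phi(W)=F_\varepsilon(W)+\|W\|^2/(2s_0^2)$. Put $m_2=\E\|W\|^2$, which is finite.

The vector field $W\mapsto WW^{\mathsf T}W$ has divergence $(2q+1)\|W\|^2$. It moves each singular value with velocity $\sigma_i^3$, so every term of $\Phi$ is nondecreasing along it. Integration by parts is valid because $\Phi$ is locally Lipschitz and the density has Gaussian tails. Keeping only the terms with $i\le q<j$ in Eq.~\eqref{eq:block}, we obtain
\[
3q\,m_2\ge\frac{h-q}{2}\,\E\sum_{i\le q}\frac{\sigma_i^3}{\varepsilon+\sigma_i}
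\ge\frac{7q}{2}\,\E\sum_{i\le q}(\sigma_i^2-\varepsilon\sigma_i)
\ge\frac{7q}{2}\bigl(m_2-\varepsilon\sqrt{qm_2}\bigr).
\]
Thus $m_2\le49q\varepsilon^2$. Summing over blocks proves Eq.~\eqref{eq:var}.

Since the prior has mean zero,
\[
\KL(Q_v\|P_{\IB})=\frac{\|v\|^2}{2s_0^2}+\E_{P_{\IB}}\bigl[F_\varepsilon(w+v)-F_\varepsilon(w)\bigr].
\]
Let $W^\star$ be a block of $v$, of rank $l$. Weyl's inequality gives $\sigma_{i+l}(W+W^\star)\le\sigma_i(W)$. Each term $(i,j)$ of $F_\varepsilon(W+W^\star)$ with $l<i\le j$ is therefore at most the term $(i-l,j-l)$ of $F_\varepsilon(W)$. All terms are nonnegative, so
\[
F_\varepsilon(W+W^\star)-F_\varepsilon(W)\le\frac h2\sum_{i\le l}\log\Bigl(1+\frac{2\sigma_i(W+W^\star)}{\varepsilon}\Bigr).
\]
Over all blocks, there are $k$ singular values on the right. Their average is at most $\|w+v\|/\sqrt k$, and $\E\|w+v\|\le\|v\|+7\varepsilon\sqrt{Bq}$. Jensen's inequality gives Eq.~\eqref{eq:kl}. \qed

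\subsection{Theorem~\ref{thm:universal}}

For each wire $j$, introduce two scalar blocks $z_j$ and $z_j'$ of width $8$. Add free parameters $y\in\R^d$ on which the group acts trivially. The predictor
\[
w=A\bigl((z+\mathbf 1-z')/2\bigr)+y
\]
has degree two in $32N+d$ parameters.

We encode the gates by the standard quadratic penalty. For a gate with inputs $z_i,z_j$ and output $z_l$, the polynomial
\[
z_iz_j+(3-2z_i-2z_j)(1-z_l)
\]
vanishes on correct Boolean values and is at least $1$ on incorrect ones. Let $E(z)$ be $N+2$ times the sum of these penalties, plus $\lambda\sum_j(z_j^2-z_j)$. Choose $\lambda$ so large that $E$ has a positive definite Hessian. The added term vanishes on $\{0,1\}^N$. If $\mathcal X$ is the set of correct wire assignments, then
\[
\sum_{x\in\{0,1\}^N}e^{-E(x)}\le\tfrac54|\mathcal X|.
\]
Under the reference, let $z$ have density proportional to $e^{-E}$, let $z'=\mathbf 1-z$, and let $y\sim\mathcal N(0,\tau^2I_d)$ be independent of $z$. This is a Gaussian measure in the coordinates $(z,z',y)$, and $w=Az+y$ on its support.

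Let $T(t)=(1+2|t|/\varepsilon)^{-1/2}(1+|t|/\varepsilon)^{-7/2}$. The density $\kappa_\varepsilon=T/\!\int T$ is symmetric and concentrates at zero as $\varepsilon\to0$. Under $P_{\IB}$, the vector $z$ has density proportional to
\[
p_\varepsilon(z)=e^{-E(z)}\prod_j\frac{T(z_j)T(1-z_j)}{T(1)\int T}.
\]
For $z_j\le1/2$, the $j$th factor equals $\kappa_\varepsilon(z_j)$ times a number between $1$ and $(1-z_j)^{-4}$. The reflected statement holds for $z_j\ge1/2$. Since $e^{-E}$ is bounded and continuous, two conclusions follow.

First, $\int p_\varepsilon\to\sum_xe^{-E(x)}$, so $\int p_\varepsilon\le1.3|\mathcal X|$ for small $\varepsilon$. Second, for all sufficiently small $\delta_0<1/2$, and uniformly in $\varepsilon$,
\[
p_\varepsilon(x+u)\ge0.9\prod_j\kappa_\varepsilon(u_j)
\qquad(x\in\mathcal X,\ \|u\|_\infty\le\delta_0).
\]

Let $\varphi$ be the density of $y$. For all $t,\Delta\in\R^d$,
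\[
\tfrac12\bigl(\varphi(t+\Delta)+\varphi(t-\Delta)\bigr)\ge e^{-\|\Delta\|^2/(2\tau^2)}\varphi(t).
\]
Choose $\delta_0$ small, and then $\varepsilon$ small. By the symmetry of $\kappa_\varepsilon$,
\[
\int_{\|u\|_\infty\le\delta_0}\varphi(w-Ax-Au)\prod_j\kappa_\varepsilon(u_j)\,du\ge0.9\,\varphi(w-Ax)
\]
for all $w$ and $x$. The cubes around distinct points of $\mathcal X$ are disjoint. The predictor density is therefore at least $(0.81/1.3)\,|\mathcal X|^{-1}\sum_{x\in\mathcal X}\varphi(w-Ax)$, which exceeds half the density of $\pi$. \qed

\subsection{Proposition~\ref{prop:narrow}}

The event is a cone, so we may rescale to $s_0=1$. The coordinates are independent and symmetric, with density proportional to $(\varepsilon+2|t|)^{-1/2}e^{-t^2/2}$. The weight decreases in $|t|$, so $|w_i|$ is stochastically dominated by the modulus of a standard normal variable. Hence $\E e^{\lambda w_i}\le e^{\lambda^2/2}$, and
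\[
P_{\IB}(\langle w,v\rangle>t)\le e^{-t^2/2}\qquad(t\ge0).
\]
The ratio of the coordinate density to its version with $\varepsilon=0$ is nondecreasing in $|t|$. So there is a universal $a>0$ such that $P_{\IB}(|w_i|\ge2a)\ge1/2$ for every $\varepsilon$. By Hoeffding's inequality, $\|w\|\ge a\sqrt d$ except with probability $e^{-d/8}$. The probability of the cone is thus at most $e^{-d/8}+e^{-a^2\rho^2d/2}$. \qed

\end{document}
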